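# The Effects of Highly Scaled Weights on Finding Sparse Representations with FOCUSS

Claude

*Autonomous unpublished manuscript*

## Abstract

Wipf and Rao showed that sparse Bayesian learning finds the maximally sparse representation of a signal, with probability approaching one, when the nonzero weights follow an approximate Jeffreys prior of growing range. We ask what happens on the same weights to FOCUSS, the standard algorithm for MAP estimation under that prior. We prove that at best it finds the largest weight and then guesses the rest. For any $N\times M$ dictionary with the unique representation property and almost every initialization, its probability of recovering $D$ randomly placed weights tends to $\binom{N}{D-1}/\binom{M-1}{D-1}$, multiplied by the fraction of single atoms it can recover. We then determine how much range is needed to cause this collapse. For fixed $D$ and large random dictionaries of polynomial redundancy, success turns to failure when the logarithm of the range has order $\log N\,(\log N/\log\log N)^{1/(D-1)}$.

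## 1 Introduction

Let $\Phi=[\phi_1,\dots,\phi_M]\in\mathbb R^{N\times M}$, with $M>N$, be a dictionary of unit-norm atoms. A maximally sparse representation of a signal $t$ is a solution of

$$\min_x\|x\|_0\qquad\text{s.t. } t=\Phi x. \tag{1}$$

One of the oldest approaches to (1) places the Jeffreys prior $p(x)\propto\prod_j 1/|x_j|$ on the weights and seeks a posterior mode [2, 3]. Without noise, this gives the FOCUSS iteration

$$x^{(n+1)}=\arg\min_{\Phi x=t}\ \sum_j \frac{x_j^2}{\gamma_j^{(n)}},\qquad \gamma_j^{(n+1)}=\big(x_j^{(n+1)}\big)^2. \tag{2}$$

A coordinate with $\gamma_j=0$ is held at zero. The initial vector $\gamma^{(0)}$ is positive, and the standard choice is $\gamma^{(0)}=\mathbf 1$. Sparse Bayesian learning (SBL) differs from (2) only in adding a posterior variance to each new $\gamma_j$.

Wipf and Rao [1] studied signals $t=\Phi w$ whose nonzero magnitudes are drawn independently from $J(a)$, the density proportional to $1/x$ on $[a,1/a]$. They found that as $a\to0$, SBL recovers any number $D<N$ of such weights with probability approaching one. They also remarked that FOCUSS does especially badly on highly scaled weights and has no known equivalence result. This suggests a question that appears not to have been posed. *When the weights really do follow the prior that FOCUSS assumes, exactly which representations does it find, and with what probability?*

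Earlier work does not decide this. Gorodnitsky and Rao [2] established the local quadratic convergence of (2) and the instability of its nonsparse fixed points; see also [6]. Every basic solution is a local minimum of the FOCUSS cost [4], and separable penalties cannot match the unimodality of SBL on scaled weights [5]. Neither fact says which minimum is reached. For smoothed versions of (2) with nonconvex penalties, the superlinear recovery theorems of [7, 8] require an iterate whose error is already below the smallest nonzero weight. The benefit of smoothing was shown empirically in [10], and [9] constructs particular failures of a smoothed $\ell_1$ iteration. For greedy methods, decaying weights are known to help [11, 12].

We follow (2) from its initialization through every scale of the signal. Section 2 gives a necessary and sufficient condition for recovery of highly scaled weights, and from it the exact limiting probability. Section 3 locates the transition from success to failure for large random dictionaries. The longer proofs are in the appendices.

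## 2 Equivalence Conditions for FOCUSS

We assume the unique representation property (URP): any $N$ atoms are linearly independent. We say that FOCUSS *recovers* $w$ if $x^{(n)}\to w$ when $t=\Phi w$. Unmarked norms are Euclidean or spectral.

We begin with a single atom, $t=\phi_i$. Let $y^{(n)}$ be the FOCUSS sequence for this signal when atom $i$ is *deleted* from the dictionary, and let $E_n$ be the minimum value in the step that produces $y^{(n+1)}$. The sequence for the full dictionary is then

$$x_i^{(n)}=\frac1{1+u_n},\qquad x_j^{(n)}=\frac{u_n\,y_j^{(n)}}{1+u_n}\ \ (j\ne i),\qquad u_1=\frac1{\gamma_i^{(0)}E_0},\qquad u_{n+1}=\frac{u_n^2}{E_n}. \tag{3}$$

This follows by induction. For a given $x_i$, the best choice of the other coordinates is $(1-x_i)y^{(n+1)}$. It remains to minimize $x_i^2/\gamma_i^{(0)}+(1-x_i)^2E_0$ at the first step, and $x_i^2+(1-x_i)^2E_n/u_n^2$ afterwards.

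Suppose that $y^{(n)}$ converges to a vector with exactly $N$ nonzero entries, and call its support $B_i$. Then $E_n\to N$ (see Appendix A.3), so we may define

$$\kappa_i\triangleq-\lim_n 2^{-n}\log u_n=\tfrac12\log\gamma_i^{(0)}+\sum_{n\ge0}2^{-n-1}\log E_n. \tag{4}$$

We call $(\Phi,\gamma^{(0)})$ *regular* if, for every $i$, this convergence holds and $\kappa_i\neq0$. Result 3 shows that this is the generic case. For a regular pair, atom $i$ alone is recovered exactly when $\kappa_i>0$. Neither $B_i$ nor $\kappa_i$ depends on any weights.

**Result 1.** Let $(\Phi,\gamma^{(0)})$ be regular, $2\le D<N$ and $\eta>0$. There is a $\nu>0$ such that the following holds for every $w$ with support $\{i_1,\dots,i_D\}$ and $|w_{i_{k+1}}|\le\nu|w_{i_k}|$ for all $k<D$.

(a) If $\kappa_{i_1}<0$ or $i_2\notin B_{i_1}$, then FOCUSS does not recover $w$.

(b) Let $\kappa_{i_1}>0$. Put $\theta_1=\kappa_{i_1}$ and $\theta_k=2\log(N+1-k)$ for $k\ge2$, and assume that

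$$\operatorname{dist}\Big(\log_2\frac{\log|w_{i_k}/w_{i_{k+1}}|}{\theta_k},\ \mathbb Z\Big)\ge\eta,\qquad k=1,\dots,D-1. \tag{5}$$

Then FOCUSS recovers $w$ if and only if $\{i_2,\dots,i_D\}\subseteq B_{i_1}$.

The mechanism is visible in (3). While FOCUSS refines the largest weight, all other atoms compete to represent what is left of $\phi_{i_1}$. This competition continues however small the remainder becomes, and it ends with $N$ winners before the second weight has any influence. The losers cannot return. Condition (5) excludes the rare event that some iteration leaves an error comparable to the next weight.

**Result 2.** Let $(\Phi,\gamma^{(0)})$ be regular, and let $f$ be the fraction of atoms with $\kappa_i>0$. Let $w$ have a uniformly random support of size $D$, where $2\le D<N$, with arbitrary signs and magnitudes drawn iid from $J(a)$. Then

$$\lim_{a\to0}P(\text{FOCUSS recovers }w)=f\cdot\binom{N}{D-1}\Big/\binom{M-1}{D-1}. \tag{6}$$

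*Proof.* Order the support by decreasing magnitude. Then $\log|w_{i_k}/w_{i_{k+1}}|=G_k\log(1/a)$, where the $G_k$ are the spacings of $D$ uniform points in $[-1,1]$. The scaling hypothesis of Result 1 therefore holds with probability approaching one. Each $\log_2G_k$ has a density modulo one that does not depend on $a$. So the probability that (5) fails tends to zero with $\eta$, uniformly in $a$. Finally, $(i_1,\dots,i_D)$ is a uniformly random tuple of distinct indices, and $|B_{i_1}|=N$. Let $a\to0$ and then $\eta\to0$. ∎

The binomial ratio in (6) is the success rate of a procedure that is told the largest atom, picks $N$ more at random, and searches only among those. One experiment in [1] uses $N=50$, $M=100$ and $D=16$. There the ratio is about $10^{-5}$, whereas the limit for SBL is one.

**Result 3.**

(a) For every URP dictionary, almost every $\gamma^{(0)}$ gives a regular pair.

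(b) If $M\le N(N+1)/2$, then $(\Phi,\mathbf 1)$ is regular for almost every dictionary of unit-norm atoms.

(c) Let $\mu=\max_{i\ne j}|\phi_i^T\phi_j|$. If $(\Phi,\mathbf 1)$ is regular and $\mu\|\Phi\|<1$, then $f=1$.

Consider atoms drawn uniformly from the sphere with $M/N$ fixed. Then $\mu\|\Phi\|\to0$ in probability as $N$ grows. For most such dictionaries, the limit (6) from the standard initialization is therefore exactly the guessing probability.

## 3 The Critical Range for Large Dictionaries

Result 2 sends the range to infinity for a fixed dictionary. We now ask how large the range must be. Write

$$A\triangleq\log\frac1a,\qquad A^*\triangleq\log N\left(\frac{\log N}{\log\log(M/N)}\right)^{1/(D-1)}. \tag{7}$$

**Result 4.** Fix $D\ge2$ and $\beta>1$, and let $N\to\infty$ with $N\log^3N\le M\le N^\beta$. Draw the atoms iid from the unit sphere. Independently, let $w$ have $D$ nonzero entries with magnitudes drawn iid from $J(a)$. Take $\gamma^{(0)}=\mathbf 1$.

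(a) If $A/A^*\to\infty$ and $A\le N$, the probability that FOCUSS recovers $w$ tends to zero.

(b) If $A/A^*\to0$ and $A\ge\log N\,(\log\log N)^3$, this probability tends to one.

Part (b) is a global guarantee. It shows that FOCUSS can resolve weights whose ratios exceed every power of $N$. Part (a) shows that a quasi-polynomial range defeats it even when there are only two nonzero weights.

The exponent $1/(D-1)$ can be understood as follows. The relative error is roughly squared at each iteration, so crossing a gap of ratio $R$ between consecutive weights takes about $\log_2(\log R/\log N)$ iterations. Each of these also squares the accidental disparities among the atoms not yet found. The descent of the error starts afresh at every new weight, but the disparities are never reset. After $D-1$ gaps, they have been raised to a power of order $(A/\log N)^{D-1}$. They start as powers of $\log(M/N)$, and a true atom can overcome a handicap of only a fixed power of $N$. Balancing these quantities gives (7).

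## 4 Conclusions

SBL and FOCUSS rest on the same prior and differ by one term in their updates. On weights drawn from that prior with growing range, the first becomes infallible and the second is reduced to guessing. The failure is very structured, since the atoms that remain available are decided by the largest atom alone.

Our results concern the unsmoothed iteration (2) in exact arithmetic. Results 1 and 2 allow any redundancy and any $2\le D<N$. We have not determined the critical range when $M/N$ is fixed or when $D$ grows with $N$.

## Appendix A: Proofs for a Fixed Dictionary

### A.1 Preliminaries

Let $\Gamma_n=\operatorname{diag}(\gamma^{(n)})$ and $\Sigma_n=\Phi\Gamma_n\Phi^T$. When $\Sigma_n$ is invertible,

$$x_j^{(n+1)}=\gamma_j^{(n)}\phi_j^T\lambda^{(n+1)},\qquad\lambda^{(n+1)}=\Sigma_n^{-1}t. \tag{8}$$

We often abbreviate $x^{(n)},x^{(n+1)},\lambda^{(n+1)}$ to $x,x^+,\lambda$. For $n\ge1$, the vector $x$ is itself feasible in (2), so the minimum value satisfies

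$$\lambda^T\Sigma_n\lambda=\sum_j(x_j\phi_j^T\lambda)^2\le M. \tag{9}$$

We also use a classical consequence of the Cauchy–Binet formula (cf. [13]). The vector (8) is the average of the basic solutions $\Phi_B^{-1}t$, $|B|=N$, with weights proportional to $\det(\Phi_B)^2\prod_{j\in B}\gamma_j$.

Let $\delta\in(0,1]$ be a lower bound on the singular values of all $N\times N$ submatrices of $\Phi$. Every atom is then at distance at least $\delta$ from the span of any $N-1$ others.

**Lemma 1.** Let $J$ be a set of indices. Suppose $t$ is at distance at least $d>0$ from the span of any $N-1$ or fewer atoms outside $J$. If $\max_{j\in J}|x_j^{(n)}|\le\delta d/(4M^2)$ for some $n\ge1$, then $x_J^{(n)}\to0$.

*Proof.* At least $N$ entries outside $J$ have magnitude at least $d/(2M)$, since otherwise $t$ would lie within $d/2$ of such a span. Thus $\Sigma_n\succeq(\delta d/2M)^2I$. By (8) and (9), $|x_j^+|\le2M^{3/2}x_j^2/(\delta d)\le|x_j|/2$ for $j\in J$. The argument now repeats. ∎

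### A.2 Proof of Result 1

It suffices to treat a sequence of weight vectors with fixed indices and $\nu\to0$. The notation $o(1)$ refers to this sequence, and all estimates are uniform in the iteration number. Relabel so that $i_k=k$, and scale so that $w_1=1$.

For fixed $n$, the iterate $x^{(n)}$ is continuous in $t$ at $t=\phi_1$, because every $\Sigma_n$ is invertible there by (3) and the URP. If $\kappa_1<0$, then $x_1^{(n)}\to0$ for $t=\phi_1$. Lemma 1, with $J=\{1\}$ and $d=\delta/2$, then gives failure for all nearby $t$. From now on assume $\kappa_1>0$.

**Coordinates.** Let $\mathcal C=\{1\}\cup B_1$. Multiplying an atom by $c\ne0$ and its $\gamma_j^{(0)}$ by $c^{-2}$ divides that coordinate of every iterate by $c$. We may therefore rescale the atoms of $B_1$ so that $\sum_{j\in\mathcal C}\phi_j=0$. This changes the weights by fixed factors, and (5) eventually holds with $\eta/2$.

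Write $\phi_l=\sum_{j\in\mathcal C}c_{jl}\phi_j$ for $l\notin\mathcal C$. Every feasible $x$ determines a unique scalar $s$ such that

$$x_j=w_j-s+\sum_{l\notin\mathcal C}c_{jl}(w_l-x_l),\qquad j\in\mathcal C. \tag{10}$$

Put $r=\max_{l\notin\mathcal C}|x_l|$, with $r=0$ if there is no such $l$. Given $k\le D$, put $m=N+1-k\ge2$ and $u=s/(w_k-s)$. For a tolerance $\varepsilon\ge\nu$, we say that $x$ is *in stage $k$* if

$$\{1,\dots,k\}\subseteq\mathcal C,\qquad0<u\le1,\qquad r\le\varepsilon|s|,\qquad|w_{k+1}|\le2\varepsilon|s|. \tag{11}$$

**One step.** Let $x$ be in stage $k$, with $\varepsilon$ small. By (10), up to factors $1+O(\varepsilon)$, the entry $x_j$ equals $w_j$ for $j<k$, equals $w_k-s$ for $j=k$, and equals $-s$ for the other $m$ indices of $\mathcal C$.

By (8), $\sum_{j\in\mathcal C}x_j^+/x_j^2=0$. Hence $s^+$ is the average of the numbers $w_j+\sum_lc_{jl}(w_l-x_l^+)$ with weights proportional to $x_j^{-2}$. With $\bar s=w_ku^2/(m+u^2)$, this gives

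$$s^+=\bar s\,(1+O(\varepsilon))+O(|w_{k+1}|+r^+).$$

Let $Z=|\bar s|+|w_{k+1}|+r^+$. Since $1/|w_k|=O(|\bar s|/s^2)$, we have $|\phi_j^T\lambda|=|x_j^+|/x_j^2=O(Z/s^2)$ for every $j\in\mathcal C$. These atoms span $\mathbb R^N$, so $\|\lambda\|=O(Z/s^2)$. Then (8) gives $r^+=O(\varepsilon^2Z)$. Absorbing $r^+$ on the left, we obtain

$$r^+=O(\varepsilon^2)(|\bar s|+|w_{k+1}|),\qquad s^+=\bar s\,(1+O(\varepsilon))+O(|w_{k+1}|). \tag{12}$$

If $k<D$ and $k+1\in\mathcal C$, the same average gives more precisely

$$s^+=\bar s+\frac{w_{k+1}}{m+u^2}+O(\varepsilon)(|\bar s|+|w_{k+1}|). \tag{13}$$

**One stage.** We say that stage $k$ is *entered* if some iterate satisfies (11) with $\varepsilon=o(1)$, together with

$$\log(m/u)=2^q\theta_k(1+o(1))\quad\text{for an integer }q\ge0. \tag{14}$$

Stage 1 is entered. Indeed, for $t=\phi_1$, formula (3) gives $r/s\to0$ and $u/u_n\to1$ as $n\to\infty$. By continuity and (4), we may take $q=n$, where $n$ tends to infinity sufficiently slowly along our sequence.

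Suppose stage $k$ is entered. Put $R=|w_k/w_{k+1}|$, which is infinite if $k=D$. Enlarge $\varepsilon=o(1)$ so that $\varepsilon\ge1/\log R$.

Call a step *ordinary* if $|w_{k+1}|\le\varepsilon|\bar s|$. By (12), an ordinary step preserves (11) and gives $u^+=(1+O(\varepsilon))u^2/m$. Thus $\log(m/u)$ is doubled, up to an additive $O(\varepsilon)$. It follows that (14) persists, with $q$ increased by one at each step and with a uniform $o(1)$.

If $k=D$, every step is ordinary. Then $s$ and $r$ tend to zero, and $w$ is recovered.

If $k<D$, there is a first step that is not ordinary. At that step $|\bar s|<|w_{k+1}|/\varepsilon$, so (12) gives $r^+=o(|w_{k+1}|)$. There are two cases.

*Case $k+1\notin\mathcal C$.* Take any $N-1$ atoms of $\mathcal C$, and let $i\le k+1$ be the first index not among them. In the original scaling, the distance from $t$ to their span is at least $\delta|w_i|-\sum_{l>i}|w_l|\ge\delta|w_{k+1}|/2$. Lemma 1 with $J=\mathcal C^c$ gives $x_{k+1}^{(n)}\to0$, so recovery fails. This case does not use (5), and taking $k=1$ completes part (a).

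*Case $k+1\in\mathcal C$.* At this step,

$$\log R-\log\log R\le\log|w_k/\bar s|=2^{q+1}\theta_k(1+o(1))+O(1).$$

So $2^{q+1}\theta_k\ge(1-o(1))\log R$, and (5) improves this to $2^{q+1}\theta_k\ge2^{\eta/2}\log R$. Hence $\bar s=o(|w_{k+1}|)$ and $u=o(1)$. By (13), $s^+=(1+o(1))w_{k+1}/m$. The parameters for stage $k+1$ are therefore $m-1$ and $u=(1+o(1))/(m-1)$. That stage is entered, with $q=0$.

Induction on $k$ proves part (b). ∎

### A.3 Proof of Result 3

**(a)** The instability of nonsparse fixed points goes back to [2]. We prove the almost-everywhere statement in the form needed here.

Fix $i$, let $\Psi$ be $\Phi$ without atom $i$, and let $\mathcal A=\{y:\Psi y=\phi_i\}$. If $M=N+1$, then $y^{(n)}$ is constant and $E_n=N$ for $n\ge1$. In general, every point of $\mathcal A$ has at least $N$ nonzero entries. The FOCUSS map $T:\mathcal A\to\mathcal A$ is therefore real analytic. The iterates lie in the convex hull of the basic solutions, on which $\|\lambda\|\le K$ for some constant $K$.

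*Convergence.* Put $\rho_j=y_j\phi_j^T\lambda$. Then $y_j^+=\rho_jy_j$, $|\rho_j|\le K|y_j|$, and $E_n=\sum_j\rho_j^2=\sum_j\rho_j$. Each coordinate either stays above $1/(2K)$ in magnitude, or tends to zero with $\rho_j$ summable over the iterations. Let $J$ contain the coordinates of the first kind, so that $|J|\ge N$. We have

$$\sum_{j\in J}\log\rho_j^2\le\sum_{j\in J}(\rho_j^2-1)=-\sum_{j\in J}(1-\rho_j)^2+2\sum_{j\notin J}(\rho_j-\rho_j^2).$$

The partial sums of the left side over the iterations are bounded below. Hence $\rho_j\to1$ on $J$, the signs on $J$ are eventually constant, and $E_n\to|J|$.

Every limit point is then a critical point of the strictly concave function $\sum_{j\in J}\log|y_j|$ on the part of $\mathcal A$ with that support and sign pattern. There is at most one such point. So $y^{(n)}$ converges to one of finitely many fixed points.

*Instability.* Differentiating (8) gives $dy^+=\Pi\,(d\Gamma)\Psi^T\lambda$, where $\Pi=I-\Gamma\Psi^T(\Psi\Gamma\Psi^T)^{-1}\Psi$ is a projection onto $\ker\Psi$. At a fixed point with support $J$, this says that $DT$ is twice a projection onto the space $V$ of null vectors supported on $J$.

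Suppose $|J|>N$, so that $V\neq0$. In coordinates $(p,p')$ adapted to this projection and centered at the fixed point, $T$ equals $(2p,0)$ plus a remainder. On a small closed neighborhood, the remainder is $1/4$-Lipschitz in the norm $\max(\|p\|,\|p'\|)$.

Consider two orbits in this neighborhood whose difference satisfies $\|\Delta p\|\ge\|\Delta p'\|$. This inequality persists, and $\|\Delta p\|$ grows by a factor of at least $7/4$ per step. The closed set of points whose orbits never leave therefore meets each translate of $V$ at most once. It has measure zero.

*Preimages.* An analytic map on a connected domain that is somewhere a submersion pulls null sets back to null sets. We apply this to two maps.

- Each entry of $y^{(1)}$ is a nonzero analytic function of $\gamma^{(0)}$, as one sees by concentrating $\gamma^{(0)}$ on a basis containing that atom. So some $\gamma^{(0)}$ gives a $y^{(1)}$ of full support. There the derivative formula shows that $\gamma^{(0)}\mapsto y^{(1)}$ is a submersion.
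- The region of $\mathcal A$ with the signs of this $y^{(1)}$ is bounded, because $\sum_j|y_j||\phi_j^T\lambda^{(1)}|=\phi_i^T\lambda^{(1)}$ on it. The maximizer of $\prod_j|y_j|$ in this region is a fixed point of full support, at which $DT=2I$. So $T$ is somewhere a submersion.

It follows that $|J|=N$ for almost every $\gamma^{(0)}$. Finally, the $E_n$ do not depend on $\gamma_i^{(0)}$, so (4) vanishes only on a null set.

**(b)** The definition of regularity also makes sense without unit norms. It is unchanged by $(\Phi,\gamma)\mapsto(G\Phi\Delta,\Delta^{-2}\gamma)$, for invertible $G$ and positive diagonal $\Delta$. By (a) and Fubini's theorem in polar coordinates, the matrices $X\in\mathbb R^{N\times M}$ for which $(X,\mathbf 1)$ is not regular form a null set. This set is invariant under $X\mapsto GX$.

Now let $\Phi$ range over unit-norm dictionaries. The map $(G,\Phi)\mapsto G\Phi$ is a submersion wherever the matrices $\phi_j\phi_j^T$ are linearly independent. This holds almost everywhere when $M\le N(N+1)/2$. The preimage of our null set is thus null, and it is the product of $GL_N$ with the set of irregular unit-norm dictionaries.

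**(c)** Every $y\in\mathcal A$ satisfies $\mu\|y\|_1\ge1$ and $\|y\|\ge1/\|\Phi\|$. For $n\ge1$, the Cauchy–Schwarz inequality gives

$$E_n\ge\frac{\|y^{(n+1)}\|_1^2}{\|y^{(n)}\|^2}\ge\frac{\|y^{(n+1)}\|}{\mu\|y^{(n)}\|^2}.$$

By (3), $\tau_n=\mu u_n\|y^{(n)}\|$ satisfies $\tau_{n+1}\le\tau_n^2$. Also $\tau_1=\mu/\|y^{(1)}\|\le\mu\|\Phi\|<1$. Hence $\kappa_i>0$. ∎

## Appendix B: Proof of Result 4

### B.1 Setting

By symmetry of the dictionary, we may take the support to be $S=\{1,\dots,D\}$, with $w_1>\dots>w_D>0$. Constants depend only on $D$ and $\beta$, and $N$ is large. Put

$$L=\log(M/N),\qquad\varepsilon=e^{-0.4L},\qquad\bar n=\lceil3\log_2N\rceil,\qquad H=\exp\big(\log N\,(\log\log N)^{3/2}\big).$$

Since $\log N\le e^{L/3}$, we have $\bar n\varepsilon=O(e^{-L/15})$. The following properties hold with probability approaching one.

- **(P1)** $\|\Phi\|^2\le CM/N$, and every submatrix with at most $cN/L$ columns has its singular values in $[1/2,2]$.
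- **(P2)** For every Boolean combination of four half-spaces, the fraction of atoms it contains is within $\varepsilon$ of its probability.
- **(P3)** We may take $\delta=e^{-N^2}$, and $t$ is at distance at least $e^{-N^2}w_D$ from the span of any $N-1$ atoms other than $\phi_D$.

Property (P1) consists of the standard norm and restricted isometry bounds for Gaussian matrices [14], after normalizing the columns.

For (P2), a class of VC dimension $v$ has expected uniform deviation at most $C\sqrt{v/M}$ [14, Theorem 8.3.23]. Here $v=O(N)$, and Markov's inequality applies.

For (P3), note that if $\xi$ is a fixed unit vector and $\phi$ a random atom, then $g(\xi)=\sqrt N\phi^T\xi$ has variance one and density at most $1/2$. Apply this to the normals of the spans in question, and take a union bound over at most $M^N$ choices.

By a *run* we mean FOCUSS applied to $\Phi w'$, for a nonzero $w'$ supported in $S$. For any run, define

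$$g_j^{(m)}=\sqrt N\,\frac{\phi_j^T\lambda^{(m)}}{\|\lambda^{(m)}\|},\qquad b_0=1,\qquad b_{n+1}=\frac{b_n^2\|\lambda^{(n+1)}\|}{\sqrt N},\qquad\sigma_n=\frac{Mb_n}{\sqrt N}.$$

Then (8) gives

$$|x_j^{(n)}|=b_n\prod_{m=1}^n|g_j^{(m)}|^{2^{n-m}},\qquad\|\lambda^{(n+1)}\|=\frac{M\sigma_{n+1}}{\sigma_n^2}. \tag{15}$$

We will choose an integer horizon $h\ge1$ with $2^h\le32\log N/\log L$. Put $\chi=L^{C_02^h}$, where $C_0$ is a large constant. Then $\chi=N^{O(1)}$, $h=O(\log\log N)$, and $N^{O(h)}=H^{o(1)}$.

### B.2 Estimates valid for every run

**Lemma 2.** Assume (P1) and (P2). In every run, $\Sigma_n$ is invertible for $n\le\bar n$. For $0\le n\le h$ and $\gamma=\gamma^{(n)}$, the following hold.

(i) $\sum_{j\notin S}\gamma_j\phi_j\phi_j^T\succeq\sigma_n^2I/(\chi M)$.

(ii) For every $z$, $\ \|z\|^2\le\chi\big((\sigma_n^2/M)\sum_{j\notin S}z_j^2/\gamma_j+\|\Phi z\|^2\big)$.

(iii) If $n\ge1$, then $\sigma_n/\chi\le\|x^{(n)}-w'\|\le\chi\sigma_n$.

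*Proof.* Call atom $j$ *typical* if $|g_j^{(m)}|>1/(10m^2)$ for all $m\le n$. By (P2), at least $3M/4$ atoms outside $S$ are typical. By (15), they have $\sqrt{\gamma_j}\ge b_nC^{-2^n}$. For any unit $\xi$, (P2) also shows that at least $M/2$ of them have $\sqrt N|\phi_j^T\xi|>1/5$. This proves invertibility, inductively, and also (i).

Let $O$ consist of $S$ and all $j$ with $|g_j^{(m)}|>mL$ for some $m\le n$. By (P1), each $m$ contributes at most $4N/(mL)^2$ indices, so $|O|\le cN/L$. Hence $\|z_O\|\le2\|\Phi z\|+2\|\Phi\|\|z_{O^c}\|$, and

$$\|z\|^2\le C(M/N)\|z_{O^c}\|^2+8\|\Phi z\|^2. \tag{16}$$

Outside $O$, (15) gives $\sqrt{\gamma_j}\le b_n(CL)^{2^n}$. This proves (ii).

Taking $z=x^{(n)}-w'$ in (ii) gives the upper bound in (iii). For the lower bound, let $\xi=\lambda^{(n)}/\|\lambda^{(n)}\|$. By (8), $x_j^{(n)}\phi_j^T\xi\ge0$, so

$$2\|x^{(n)}-w'\|\ge\xi^T\Phi_S(w'-x^{(n)})_S=N^{-1/2}\sum_{j\notin S}|x_j^{(n)}||g_j^{(n)}|.$$

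It suffices to keep the typical atoms in the last sum. ∎

Two consequences will be useful. First, (i) and (ii) show that the linear map $F_n=\Gamma_n\Phi^T\Sigma_n^{-1}$ has norm at most $2\chi$.

Second, the scale $\sigma_n$ cannot fall too quickly. For $i\in S$, write $w_i'=(w_i'-x_i^+)+\gamma_i\phi_i^T\lambda$. This gives $|w_i'|\le\sigma_{n+1}(\chi+M\gamma_i/\sigma_n^2)$. For $n\ge1$ we also have $\gamma_i\le2w_i'^2+2\chi^2\sigma_n^2$. With $Q=5M\chi^2=N^{\Theta(1)}$ and $w_i'\ne0$, we conclude that

$$\sigma_1\ge\frac{|w_i'|}Q,\qquad\sigma_{n+1}\ge\frac{|w_i'|}{Q}\min\Big(1,\frac{\sigma_n^2}{w_i'^2}\Big)\quad(1\le n<h). \tag{17}$$

The next lemma says that weights far below the current scale have almost no influence.

**Lemma 3.** Assume (P1) and (P2), and consider runs for $w'$ and $\tilde w$ with $\|w'-\tilde w\|\le\omega$. Suppose $n\le h$ and $\tilde\sigma_m\ge H\omega$ for $1\le m\le n$. Then, for these $m$ and all $j$,

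$$\|x^{(m)}-\tilde x^{(m)}\|\le H^{o(1)}\omega,\qquad|g_j^{(m)}-\tilde g_j^{(m)}|\le1/N.$$

*Proof.* For $0\le m<n$, let $v=(\Gamma_m-\tilde\Gamma_m)\Phi^T\tilde\lambda^{(m+1)}$ and $d=\Phi(w'-\tilde w-v)$. Then

$$\lambda^{(m+1)}-\tilde\lambda^{(m+1)}=\Sigma_m^{-1}d,\qquad x^{(m+1)}-\tilde x^{(m+1)}=v+F_md.$$

For $m=0$ we have $v=0$. For $m\ge1$, put $\Delta_m=\|x^{(m)}-\tilde x^{(m)}\|$. By (9) and (i),

$$\|v\|\le\Delta_m\big(2\sqrt M+\Delta_mM\sqrt\chi/\tilde\sigma_m\big).$$

Inductively, the bracket is at most $3\sqrt M$ and $\Delta_{m+1}\le N^C(\omega+\Delta_m)$. Thus all the $\Delta_m$ and $\|d\|$ are at most $N^{O(h)}\omega=H^{o(1)}\omega$.

By (iii), $\sigma_m\ge\tilde\sigma_m/(2\chi^2)$, and this also holds for $m=0$. Using (i) and (15),

$$\frac{\|\lambda^{(m+1)}-\tilde\lambda^{(m+1)}\|}{\|\tilde\lambda^{(m+1)}\|}\le\frac{H^{o(1)}\omega}{\tilde\sigma_{m+1}}\le H^{-1+o(1)}.$$

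This gives the second claim. ∎

We will combine Lemma 3 with exchangeability. Given $w$, the run for $\tilde w$ treats all atoms outside the support of $\tilde w$ symmetrically, and so does (P2). If (P2) forces some property on all but a fraction $o(1)$ of these atoms, then any specified one of them has it with probability approaching one.

### B.3 Failure above the threshold

Choose $h$ with $16\log N/\log L\le2^h\le32\log N/\log L$. Let $\tilde w$ be $w$ with $w_D$ set to zero, and put $d_k=\log_Q(w_k/w_{k+1})$. Since $A/A^*\to\infty$, the ratio of $\min_kd_k$ to $(\log N/\log L)^{1/(D-1)}$ tends to infinity in probability. We may therefore assume that

$$\min_kd_k\ge4,\qquad\prod_{k<D}(d_k/4)\ge2^h,\qquad w_{D-1}/w_D\ge H^2.$$

**The last weight is invisible for $h$ steps.** Put $p_k=\lfloor\log_2d_k\rfloor-1$, so that $\sum_{k<D}p_k\ge h$. Suppose that $\tilde\sigma_n\ge w_k/Q$ for some $k<D$. Within the horizon, (17) gives

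$$\tilde\sigma_{n+p}\ge w_kQ^{1-2^{p+1}}\ge\sqrt{w_kw_{k+1}}\qquad(0\le p<p_k).$$

If $k+1<D$, another application of (17) gives $\tilde\sigma_{n+p_k}\ge w_{k+1}/Q$. Starting from $n=k=1$, we obtain $\tilde\sigma_m\ge\sqrt{w_{D-1}w_D}\ge Hw_D$ for $1\le m\le h$. Thus Lemma 3 applies with $\omega=w_D$.

By (P2) and Chebyshev's inequality, all but a fraction $o(1)$ of the atoms have $|\tilde g_j^{(m)}|\le mL^{1/32}$ for every $m\le h$. Exchangeability and Lemma 3 then give $|g_D^{(m)}|\le2mL^{1/32}$ for $m\le h$, with probability approaching one. For $m>h$ we use $|g_D^{(m)}|\le\sqrt N$. Hence

$$\sum_{m\le\bar n}2^{-m}\log|g_D^{(m)}|\le\tfrac1{32}\log L+2^{-h-1}\log N+O(1)\le\tfrac1{16}\log L+O(1). \tag{18}$$

**Some other atom does much better.** Let $\tau=L^{1/4}$, and put

$$p=P(|g(\xi)|>\tau)\sim\sqrt{2/\pi}\;e^{-\tau^2/2}/\tau.$$

Project $\sqrt N\phi$ onto a plane containing the unit vectors $\xi$ and $\xi'$. Its angle is uniform and independent of its length. The length exceeds $\tau$ with probability $(1-\tau^2/N)^{(N-2)/2}\sim e^{-\tau^2/2}$. Therefore, for $0<\theta\le1$,

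$$P\big(|g(\xi)|>\tau,\ |g(\xi')|\le\theta\big)\le(1+o(1))\frac\theta\tau e^{-\tau^2/2}\le2\theta p.$$

Apply this with $\theta=1/(10m^2)$ and use (P2). The fraction of atoms that have $|g_j^{(1)}|>\tau$ and are typical through step $\bar n$ is at least $0.6p-(\bar n+1)\varepsilon$. This is positive, because $p=e^{-O(\sqrt L)}$. Any such atom satisfies

$$\sum_{m\le\bar n}2^{-m}\log|g_j^{(m)}|\ge\tfrac18\log L-O(1).$$

Comparing with (18) and using (15), we get $|x_D^{(\bar n)}|\le e^{-N^3}|x_j^{(\bar n)}|$.

Every iterate is an average of basic solutions, so (P3) gives $\|x^{(\bar n)}\|\le e^{N^2}\|t\|\le De^{N^2+2A}w_D$. Since $A\le N$, it follows that $|x_D^{(\bar n)}|\le e^{-N^3/2}w_D$. Lemma 1 with $J=\{D\}$, together with (P3), now gives $x_D^{(n)}\to0$. This proves (a). ∎

### B.4 Success below the threshold

Put $C_1=\lceil\log_2\beta\rceil+5$ and $h=\lceil(D-1)\log_2(A/\log N)\rceil+C_1D$. Since $A/A^*\to0$, we have $2^h=o(\log N/\log L)$. Hence $\chi=N^{o(1)}$.

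Let $w^{[k]}$ retain the $k$ largest weights, and call its run *run $k$*. With probability approaching one, the following hold for all $1\le k<D$ and $1\le m\le h$.

- **(E1)** $w_k/w_{k+1}\ge H^2$.
- **(E2)** In run $k$, $\sigma_m\notin[w_{k+1}/H,\ Hw_{k+1}]$.
- **(E3)** In run $k$, $|g_{k+1}^{(m)}|\ge2/(Lm^2)$.

Property (E1) follows from $A/\log H\to\infty$, and (E3) follows from (P2) and exchangeability. For (E2), consider the weights before sorting. Each $\log w_i$ is uniform on an interval of length $2A$, and is independent of the run for any fixed subset of the other weights. A union bound gives a failure probability of $O(h\log H/A)=o(1)$.

**Local convergence.** Let $w'$ be supported where $\gamma$ is positive, and let $w'+z$ be the minimizer in (2) for the signal $\Phi w'$. Optimality in the null direction $z$ gives

$$\sum_jz_j^2/\gamma_j=-\sum_jz_jw_j'/\gamma_j. \tag{19}$$

In run $k$, write $e_n=\|x^{(n)}-w^{[k]}\|$, and suppose $e_n\le w_k/2$. Then $\gamma_j\ge w_j^2/4$ for $j\le k$, and $\gamma_j\le e_n^2$ outside $S$. Inequality (16) also holds with $O=S$. Combining it with (19) gives

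$$e_{n+1}\le Me_n^2/w_k. \tag{20}$$

This estimate has no time restriction. Once $e_n\le w_k/M^2$, we have $e_{n+p}\le w_kM^{-1-2^p}$ for all $p\ge0$.

It therefore suffices to prove, by induction on $k$, that run $k$ reaches $e_n\le w_k/M^2$ at some time

$$n_k\le(k-1)\log_2(A/\log N)+C_1k.$$

We analyze run $k+1$ for $0\le k<D$. Put $i=k+1$, $\omega=w_i$, and $q_m=M^2\gamma_i^{(m)}/\sigma_m^2$.

**Reaching the next weight.** If $k=0$, put $n=0$, so that $q_n=N$.

If $k\ge1$, mark run $k$ with tildes. By (17) and (E1), $\tilde\sigma_1\ge H\omega$. By the induction hypothesis, (20), and $w_k/\omega\le e^{2A}$, there is a first $n\ge1$ with $\tilde\sigma_{n+1}<H\omega$. It satisfies $n\le n_k+\log_2(A/\log N)+1$.

By (E2), $\tilde\sigma_{n+1}<\omega/H$. So (17) gives $\tilde\sigma_n^2\le Qw_k\omega/H$. Lemma 3 applies through time $n$ and gives $e_n\le2\chi\tilde\sigma_n$ in run $k+1$. Hence

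$$e_m^2\le w_k\omega H^{-1/2} \tag{21}$$

holds at $m=n$. Moreover, Lemma 3, (E3) and (15) give $\gamma_i^{(n)}\ge b_n^2(CL)^{-2^{n+1}}$. Thus $q_n\ge N^{1-o(1)}$ in this case as well.

**Capturing it.** At a time $m\ge n$, split the next iterate as

$$x^{(m+1)}=F_m\Phi w^{[k]}+\omega F_m\phi_i.$$

The first term is absent if $k=0$. Otherwise, as long as (21) holds, we have $e_m\le w_k/2$. Then (19), (ii) and (iii) give

$$\|F_m\Phi w^{[k]}-w^{[k]}\|\le\frac{4\sqrt D\,\chi^3e_m^2}{Mw_k}\le\omega H^{-1/2}.$$

For the second term, put

$$\alpha=\phi_i^T(\Sigma_m-\gamma_i\phi_i\phi_i^T)^{-1}\phi_i=\min\Big\{\sum_{j\ne i}z_j^2/\gamma_j:\ \Phi z=0,\ z_i=1\Big\},\qquad\zeta=\gamma_i\alpha.$$

By (i) and (ii), $\alpha$ is within a factor $\chi$ of $M/\sigma_m^2$. In particular, $\zeta\ge q_m/(\chi M)$.

By the Sherman–Morrison formula, the $i$-th entry of $F_m\phi_i$ is $\zeta/(1+\zeta)$. Let $z$ be $F_m\phi_i$ minus the $i$-th coordinate vector. Then (19) gives $\sum_{j\ne i}z_j^2/\gamma_j=\alpha/(1+\zeta)^2$, and so (ii) gives $\|z\|\le\chi/(1+\zeta)$. Combining the two terms,

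$$x_i^{(m+1)}\ge\omega\Big(\frac\zeta{1+\zeta}-H^{-1/2}\Big),\qquad e_{m+1}\le\omega\Big(\frac\chi{1+\zeta}+H^{-1/2}\Big). \tag{22}$$

When $k\ge1$, the second bound and (E1) show that (21) persists.

If $\zeta\ge M^3$, then $e_{m+1}\le\omega/M^2$, as required. If $1/M\le\zeta<M^3$, the terms $H^{-1/2}$ in (22) are negligible, and (iii) gives

$$q_{m+1}\ge\frac{M^2\zeta^2}{16\chi^4}\ge\frac{q_m^2}{16\chi^6}.$$

Starting from $q_n\ge N^{1-o(1)}$, we therefore have $\zeta\ge1/M$ throughout, and $q_{n+p}\ge N^{2^p(1-o(1))}$ until $\zeta\ge M^3$. Since $M\le N^\beta$, this happens by $p=\lceil\log_2\beta\rceil+3$.

Hence $n_1\le C_1$, and $n_{k+1}\le n_k+\log_2(A/\log N)+C_1$ for $k\ge1$. All the times used lie within the horizon $h$. This completes the induction, and (20) with $k=D$ gives $x^{(n)}\to w$. ∎
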